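# The Memory Cost of Dynamic Minimax Regret in Robust Multi-Source Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust multi-source training, a sampler chooses among $K$ data sources using noisy mini-batch losses, and online gradient descent (OGD) updates the model. Zang et al. (2026) give a sampler with $O(K)$ scalars of state, bound its dynamic minimax regret by $\tilde O(K^{1/4}T^{3/4})$, and state that this rate is optimal. We show that it is the optimal rate for a sampler that remembers *one* source, and we determine how much further memory helps. If the sampler can hold $S\le cK$ sources at a time, the optimal regret for large $T$ is
$$\tilde\Theta\big((K/S)^{1/4}T^{3/4}\big).$$
The lower bound allows arbitrary adaptive nonnegative step sizes and applies to every average of the iterates. The exponent $3/4$ also persists for arbitrary samplers with at most $cK$ bits of state. The upper bound rests on a dimension-free concentration property of softmax-sampled gradient descent, which keeps loss estimates valid much longer than the Lipschitz bound suggests.

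## 1 Introduction

Group-distributionally robust optimization (GDRO) seeks a model whose largest expected loss over $K$ sources is small. In large training systems the optimizer is usually fixed, so robustness must come from the choice and weighting of mini-batches.

Zang et al. (2026) study this division of labor. Their algorithm, DUCB-OGD, pairs a discounted upper-confidence-bound sampler with OGD. It is evaluated by dynamic minimax regret, which charges the worst-source excess loss of every iterate. Their Theorem 2 gives the rate $\tilde O(K^{1/4}T^{3/4})$, and their Theorem 6 asserts a matching lower bound. The latter is justified by separate lower bounds for optimization and for non-stationary bandits, without an instance of the coupled problem. It cannot hold for unrestricted algorithms (Section 3.3).

We ask how the attainable rate depends on the sampler's memory. This matters when sources are fine-grained, for example when each prompt or user is a source. For stochastic bandits, constant memory is nearly free (Liau et al., 2018). A sampler that drives OGD behaves differently. It may have to serve many sources in rotation, and it pays to rediscover each one that it forgets. Related work is discussed in Appendix A.

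Our contributions are as follows.

1. We prove a lower bound of $\tilde\Omega((K/S)^{1/4}T^{3/4})$ for samplers that hold $S\le cK$ sources, and of $\tilde\Omega(T^{3/4})$ for samplers with at most $cK$ bits. The hard instances have affine losses and noiseless gradients.
2. We match the undiscounted guarantee of DUCB-OGD, with the same constant learning rate, using one source and $O(\log T)$ bits.
3. We match the lower bound for every $S\le cK$. The resulting sampler improves on DUCB-OGD by a factor $S^{1/4}$ and controls every iterate with high probability.

## 2 Problem Setup

Source $k\in[K]$ has distribution $\mathcal D^k$ and expected loss $\mu^k(\theta)=\mathbb E_{X\sim\mathcal D^k}\,\ell(\theta,X)$. Let $F=\max_k\mu^k$, let $\theta^\star$ minimize $F$ over $\Theta$, and put $F^\star=F(\theta^\star)$. We treat a mini-batch as a single draw.

At step $t$, the sampler selects $k_t$ and observes only $\ell_t=\ell(\theta_t,X_t)$, where $X_t\sim\mathcal D^{k_t}$. It then chooses a step size $\eta_t\ge0$, and the optimizer sets
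$$\theta_{t+1}=\Pi_\Theta\big(\theta_t-\eta_t\nabla\ell(\theta_t,X_t)\big).$$
This covers learning-rate schedules, loss-based reweighting and skipped updates. A step with $\eta_t=0$ is a *probe*. Probes count toward $T$ and incur regret. Unprojected OGD is treated in Corollary 5.

**Definition 1 (Dynamic Minimax Regret).** Following Zang et al. (2026), let
$$R=\sum_{t=1}^T\big(F(\theta_t)-F^\star\big),\qquad R^{1,1}=\sum_{t=1}^T\big(F(\theta_t)-\mu^{k_t}(\theta^\star)\big)\ge R.$$

**Definition 2 ($S$-Slot Sampler).** The sampler has $S$ slots, each empty or holding a source. Before each step it may empty any slots. It then either queries a held source, or draws a uniformly random source into a free slot and queries it. It is told which other slot, if any, already holds the drawn source. Source indices are otherwise hidden. The sampler may randomize and may remember everything it has observed.

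This is the arm-memory restriction of streaming bandits, with random draws in place of a stream. Our second model exposes the indices and counts bits.

**Definition 3 ($B$-Bit Sampler).** The sampler has a state $\omega_t\in\{0,1\}^B$. The index $k_t$ is a randomized function of $(t,\omega_t)$, and $(\eta_t,\omega_{t+1})$ is a randomized function of $(t,\omega_t,k_t,\ell_t)$.

**Assumption 1 (Bounded Domain).** The set $\Theta\subset\mathbb R^d$ is compact and convex, with diameter at most $1$.

**Assumption 2 (Convex Lipschitz Loss).** On $\Theta$, we have $\ell\in[0,1]$ and $\|\nabla\ell\|\le1$. Each $\mu^k$ is convex.

**Assumption 3 (Fresh Samples).** Each query returns an independent sample, whose loss and gradient are unbiased.

Throughout, $L=\ln T$, $K\le T$, and $T$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants, and tildes hide powers of $L$. No bound depends on $d$.

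## 3 Method

### 3.1 High-level Description

**Hard Instance.** Split the sources into $m\ge2$ groups, each of size at least $q=\lfloor K/m\rfloor$. One source in each group is its *key*, and the others are *decoys*. Let
$$\Theta=\Big\{(a,y)\in\mathbb R\times\mathbb R^m:\ a\le1,\ \ \sum_jy_j=0,\ \ |y_j|\le2\epsilon a\ \text{ for all }j\Big\},\qquad\theta_1=(1,0).$$
A source in group $j$ has loss
$$\ell=\tfrac12+y_j\pm\epsilon a+W,\tag{1}$$
with the plus sign for the key and the minus sign for decoys. Here $W$ is $\mathcal N(0,\sigma^2)$ clipped to $[-\frac14,\frac14]$, with $\sigma^2=1/(128L)$. Thus $F^\star=\frac12$ and $F(a,y)-F^\star\ge\epsilon a$.

When $m\epsilon^2$ is small, losses lie in $[0,1]$, and the diameter and gradient norms are at most $2$. Passing to $\ell(2\theta,X)/4$ on $\Theta/2$ enforces Assumptions 1–2, preserves step sizes, and divides the regret by $4$. We work with the unscaled instance.

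Keys push $a$ down and decoys push it up. Unbalanced training drives $y$ into the sloping walls of $\Theta$, which also push $a$ up. Progress therefore requires rotating through a constant fraction of the keys, and each rotation gains only $O(m\epsilon^2)$. A sampler with $S\ll m$ slots needs about $K/\epsilon^2$ samples per rotation to find them.

**Threshold Sampler.** This sampler stays on a random source until its losses have fallen short of a common threshold by a fixed total. The threshold rises slowly with time and drops after each sweep through the sources (Algorithm 1, Appendix B).

**Cached Softmax Sampler.** Fix a temperature $\epsilon\in[T^{-1/4},1]$ and a large absolute constant $A$. Set
$$\alpha=\frac{\epsilon}{(AL)^2},\qquad N=\lceil10L\rceil\Big\lceil\frac1{\alpha\epsilon}\Big\rceil,\qquad\eta=\frac{\epsilon^2}{AL\alpha N},\qquad\delta=N^{-1/2}.\tag{2}$$
A *burst* of length $\tau$ is a run of OGD steps of size $\eta$ on one source, with the last step shortened so that the sizes sum to $\tau$.

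The *burst process* runs on a virtual clock $s\ge0$. In state $x$, source $k$ fires at rate $e^{\mu^k(x)/\epsilon}$. A firing applies a burst on that source, with an independent exponential length of mean $\alpha$. Write $x_i$ for the state after $i$ bursts, $x(s)$ for the state at time $s$, and $J(s)$ for the number of firings up to time $s$. The total rate is $Z(x)=\sum_ke^{\mu^k(x)/\epsilon}$.

Our sampler simulates this process by rejection sampling. It periodically scans all sources and holds the $S-1$ with the largest losses (Algorithm 2, Appendix B).

### 3.2 Main Theoretical Results

**Theorem 1 (Memory–Regret Trade-off).** *Let $1\le S\le cK$ and $T\ge KS^3L$. Then*
$$\inf_{S\text{-slot samplers}}\ \sup_{\text{instances}}\ \mathbb E[R]=\tilde\Theta\big((K/S)^{1/4}T^{3/4}\big).$$

This follows from Theorems 2, 6 and 7. Proofs not given here are in Appendix C.

**Theorem 2 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. Consider either*

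- *(a) an $S$-slot sampler with $S\le cK$ and $T\ge KSL$, and set $\epsilon=c\,(K/(STL))^{1/4}$; or*
- *(b) a $B$-bit sampler with $B+L\le cK$ and $T\ge B^2L$, and set $\epsilon=c\,(TL)^{-1/4}$.*

*On some instance, with probability at least $1-2/T$, every $\theta$ in the convex hull of $\theta_1,\dots,\theta_{T+1}$ has $F(\theta)-F^\star\ge\epsilon/8$. In particular, $\mathbb E[R]=\Omega(\epsilon T)$.*

To prove this, put $\Lambda=32m\epsilon$ and cut the steps into consecutive *windows*. A window ends as soon as it contains $n$ steps or its step sizes sum to at least $\Lambda$. In the latter case it is *full*. We use zero step sizes after step $T$.

A source is *served* in a window if it receives total step size at least $4\epsilon$ there. A window is *lucky* if more than $m/8$ keys are served.

**Proposition 3 (Progress in a Window).** *Consider consecutive steps within one window, each of which ends with $a<1$. Their total effect on $a$ satisfies $\Delta a\ge-3\epsilon\Lambda$. If they form an entire window that is full and not lucky, then $\Delta a\ge\epsilon\Lambda/4$.*

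**Proposition 4 (Lucky Windows Are Rare).** *Let $c_1$ be a small absolute constant, and suppose $m\le c_1K$ and $m\epsilon^2L\le c_1$, where*

- *(a) for an $S$-slot sampler, $m=64S$ and $n=\lfloor c_1K/(L\epsilon^2)\rfloor$;*
- *(b) for a $B$-bit sampler, $m=\lceil B+2L\rceil$ and $n=\lfloor c_1m/(L\epsilon^2)\rfloor$.*

*For some choice of keys, with probability at least $1-2/T$, every run of $r$ consecutive windows among the first $T$ contains at most $r/13+3L$ lucky windows.*

*Proof of Theorem 2.* Choose $m$ and $n$ as in Proposition 4. In both cases $m\epsilon^2L=O(c^2)$ and $m\epsilon^2T/n=O(c^4)$, so the proposition applies when $c$ is small. Work on its event.

Fix $t\le T+1$ with $a_t<1$, and consider the steps since the last time that $a=1$. They consist of $r$ entire windows and at most two partial ones. At most $T/n$ of the entire windows are not full. Proposition 3 gives
$$a_t-1\ \ge\ \epsilon\Lambda\Big[\frac r4-\frac{13}4\Big(\frac r{13}+3L+\frac Tn\Big)-6\Big]\ \ge\ -Cm\epsilon^2\Big(L+\frac Tn\Big)\ \ge\ -\frac12.$$
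Hence $a\ge\frac12$ on the convex hull of the iterates. There $F-F^\star\ge\epsilon/2$, which becomes $\epsilon/8$ after rescaling. ∎

The regret bound does not depend on the use of projections.

**Corollary 5 (Unprojected OGD).** *The bound $\mathbb E[R]=\Omega(\epsilon T)$ also holds for unprojected OGD with any fixed learning rate $\eta\in(0,1]$, on an instance whose iterates never leave $\Theta$.*

We now turn to upper bounds.

**Theorem 6 (One Slot).** *Algorithm 1 uses one slot and the constant learning rate $K^{-1/4}T^{-3/4}$. It satisfies $\mathbb E[R^{1,1}]=O(K^{1/4}T^{3/4}L^2)$.*

**Theorem 7 ($S$ Slots).** *For $2\le S\le K$, Algorithm 2 uses $S$ slots. With probability at least $1-1/T$, simultaneously for all $t\le T$,*
$$F(\theta_t)-F^\star\le\tilde O\Big(\Big(\frac K{St}\Big)^{1/4}+\Big(\frac Kt\Big)^{1/3}\Big).$$
*Consequently, $\mathbb E[R]=\tilde O\big((K/S)^{1/4}T^{3/4}+K^{1/3}T^{2/3}\big)$.*

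The obstacle in Theorem 7 is that a forgotten source may become the worst one. The Lipschitz bound certifies a loss estimate only over a total step size of $\epsilon$. That would require $\epsilon^{-2}$ scans and $K\epsilon^{-4}$ samples, whatever the value of $S$. The next result shows that $\tilde O(\epsilon^{-1})$ scans suffice.

**Proposition 8 (Slow Variation).** *From any initial state, with probability at least $1-T^{-4}$, the burst process has the following properties.*

1. *If $0<s\le s'\le(1+\delta)s$ and $J(s')\le N$, then $\max_k|\mu^k(x(s'))-\mu^k(x(s))|\le\epsilon$.*
2. *If $J(s)\le N$, then $sZ(x(s))\le T^4$. No firing occurs before time $T^{-6}/Z(x_0)$.*
3. *The first $N$ bursts each have length at most $\epsilon$, and have total length at most $2\alpha N$.*
4. *$\min_{i\le N}F(x_i)\le F^\star+\epsilon(\ln K+2)$.*

The proof has two ideas. First, a trajectory on which a source has higher loss trains longer on that source, which pulls coupled trajectories together. The state is therefore close to a Lipschitz function of the sampling noise, with a Lipschitz constant that does not grow with time. Second, stretching the virtual clock by $1+N^{-1/2}$ barely changes the law of $N$ holding times. The losses at nearby virtual times thus concentrate around the same values.

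### 3.3 Implications

**Comparison to Pseudo-Regret GDRO.** With one weight per source, an Exp3-type sampler and OGD reach error $\epsilon$ at the averaged iterate using $\tilde O(K\epsilon^{-2})$ samples (Zhang et al., 2023). Theorem 2 covers all averages of the iterates. With $cK$ slots or $cK$ bits, the cost under its conditions is $\tilde\Omega(\epsilon^{-4})$. Memory linear in $K$ is therefore necessary for the optimal dependence on $\epsilon$ in this architecture.

**Scope of the Lower Bound.** Theorem 2 concerns loss-driven samplers and OGD with nonnegative steps. Some restriction is needed, by the usual explore-then-commit argument. After $n$ steps of the algorithm of Zhang et al., adding the two players' regret bounds gives
$$\mathbb E\Big[F(\bar\theta_n)-\frac1n\sum_{t\le n}\mu^{k_t}(\theta^\star)\Big]=\tilde O\big(\sqrt{K/n}\big).$$
Moving the model to the average $\bar\theta_n$ and resampling from $k_1,\dots,k_n$ then yields $\mathbb E[R^{1,1}]=\tilde O(K^{1/3}T^{2/3})$ for $n\approx K^{1/3}T^{2/3}$.

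## 4 Conclusion

For loss-driven samplers coupled to OGD, $K^{1/4}T^{3/4}$ is the optimal rate with one slot. Holding $S\le cK$ sources improves it by exactly $S^{1/4}$, up to logarithms.

Two questions remain. In the bit model, our bounds match in $T$ but differ by a factor $(K/B)^{1/4}$. A sampler that sees indices might store information in the model itself, so the slot bound need not carry over. Also, Algorithm 2 uses probes, and we do not know whether a constant step size attains its rate for every $S$.

# Appendix

## A Related Work

**Distributionally Robust Optimization.** Convex GDRO has sample complexity $\tilde\Theta(K\epsilon^{-2})$ (Haghtalab et al., 2022; Soma et al., 2022; Zhang et al., 2023). These algorithms keep a variable for each source, as does that of Wang and Yang (2023). Zang et al. (2025) control dynamic regret by also replaying stored data. Hu et al. (2020) obtain $\epsilon^{-4}$ rates for nested expectations without per-group state, with lower bounds for an abstract biased-gradient oracle. Opposite slopes, as in (1), appear in the lower bound of Soma et al. Our walls force the corresponding hypothesis test to be repeated.

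**Bandits with Limited Memory.** Memory–regret trade-offs are known for bandits with few passes (Agarwal et al., 2022; He et al., 2024) or few batches (Huang et al., 2026), and for experts (Peng and Rubinstein, 2023). Proposition 4(b) is close in spirit to the bottleneck argument of Huang et al. Here passes and adaptivity are unlimited, and the windows arise from a fixed convex problem.

**Sampling from Stale Losses.** Carmon et al. (2021) and Carmon and Hausler (2022) exploit the stability of softmax weights in a ball of radius about $\epsilon$. Asi et al. (2021) correct stale weights by rejection sampling. We use that correction together with the Poisson estimator (Beskos et al., 2006). Proposition 8 gives stability without confining the iterate to such a ball. It is a nonlinear relative of the time-uniform bounds for self-balancing walks (Alweiss et al., 2021).

## B Implementation Details

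**Algorithm 1 (Threshold Sampler).** Set $\epsilon=(K/T)^{1/4}$, $\eta_t\equiv\eta=1/(\epsilon T)$ and $\nu_1=1$.

1. A *visit* draws a uniform source and trains on it until the sum of $\nu_t-\ell_t$ over the visit reaches $L/\epsilon$.
2. A *sweep* consists of $\lceil3KL\rceil$ visits. Perform sweeps until step $T$.
3. After each step, set $\nu_{t+1}=\nu_t+2\eta-\epsilon\,\mathbf 1\{\text{step }t\text{ ends a sweep}\}$.

Algorithm 2 uses (2) and two subroutines, which make only probes. Let $n_0=\lceil AL/\epsilon^2\rceil$.

**Scan.** Empty the slots and make $\lceil10KL\rceil$ uniform draws. For each drawn source not already held, average $n_0$ probes to obtain $\hat\mu^k$, and keep the $S-1$ sources with the largest estimates. Let $\hat F$ be the largest estimate. Set $b_k=\hat\mu^k+2\epsilon$ for held sources. Give every other source the smallest of these values, $b_{\min}$.

**Coin$(k)$.** Make a Poisson$(n_0)$ number of probes of source $k$, with losses $\ell_1,\ell_2,\dots$. Accept with probability $\min\{Y/e,1\}$, where
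$$Y=\prod_i\Big(1+\frac{\ell_i-b_k}{n_0\epsilon}\Big).$$

**Algorithm 2 (Cached Softmax Sampler).** Start with $\epsilon=1$. While $\epsilon\ge T^{-1/4}$, run the following *stage*. Afterwards make only probes.

1. Scan. Set $\hat F_0=\hat F$ and $s=s_{\rm in}:=T^{-8}e^{-\hat F_0/\epsilon}$.
2. Make a Poisson number of proposals, with mean $\delta s\sum_ke^{1+b_k/\epsilon}$. Each proposal selects $k$ with probability proportional to $e^{b_k/\epsilon}$. If Coin$(k)$ accepts, apply a burst on $k$ whose length is exponential with mean $\alpha$. As soon as the stage has applied $N$ bursts, it *stalls*: end it and halve $\epsilon$.
3. Replace $s$ by $(1+\delta)s$ and scan. If $\hat F\le\hat F_0-3\epsilon$, the stage *descends*: end it and keep $\epsilon$. Otherwise return to line 2.

A proposal needs only the spare slot. It is a mixture of a uniform draw, with weight $Ke^{b_{\min}/\epsilon}$, and the held sources, with weights $e^{b_k/\epsilon}-e^{b_{\min}/\epsilon}$.

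**Bit Complexity.** The proofs are unchanged if the sampler replaces each observed loss by a Bernoulli variable with that mean. Burst lengths can be generated step by step, by memorylessness. Both algorithms then store only indices and counters of size polynomial in $T$. They use $O(L)$ and $O(SL)$ bits, respectively.

## C Proofs

### C.1 Proof of Proposition 3

Over the given steps, let $f_j$ be the total step size on group $j$, let $h_j\le f_j$ be the total on its key, and put $f=\sum_jf_j$. The constraint $a\le1$ is inactive after each step. Summing the optimality conditions of the projections gives $\lambda\in\mathbb R$ and $\zeta_j^\pm\ge0$ such that
$$\Delta y_j=-f_j-\lambda-(\zeta_j^+-\zeta_j^-),\qquad\frac{\Delta a}\epsilon=f-2\sum_jh_j+2\sum_j(\zeta_j^++\zeta_j^-).$$
Since $|\Delta y_j|\le4\epsilon$, we have $\zeta_j^++\zeta_j^-\ge|f_j+\lambda|-4\epsilon$. By the triangle inequality,
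$$\sum_j|f_j+\lambda|\ge\frac12\sum_j|f_j-f/m|=\sum_j(f_j-f/m)_+\ge\sum_j(h_j-f/m)_+.$$
Therefore
$$\frac{\Delta a}\epsilon\ge f-2\sum_j\min\{h_j,f/m\}-\frac\Lambda4.\tag{3}$$

The steps of a window other than its last have total size less than $\Lambda$. The sum in (3) is thus at most $\Lambda+f/m$, and $m\ge2$ gives the first claim. In a full window that is not lucky, the sum is at most $f/8+4m\epsilon\le f/4$. Since $f\ge\Lambda$, the second claim follows. ∎

### C.2 Proof of Proposition 4

Clipping occurs during the first $T$ steps with probability at most $2T^{-3}$. It suffices to prove the claim with probability $1-1/T$ for unclipped Gaussian noise.

**(a) Slots.** Fix any keys and condition on the history at the start of a window. Consider a group $j$, of size $q_j\ge q$, none of whose members is held. *Truncate* the window after the first step at which this group has been queried at least $32n/m$ times, or has received total step size at least $32\Lambda/m=1024\epsilon$.

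For $k$ in the group, let $\mathsf P_k$ be the law of the truncated window, from the same model and sampler state, when $k$ is the group's key. Let $\mathsf P_0$ be the law when the group has only decoys. These laws include the true source indices. Let $E_k$ be the event that $k$ is served in the truncated window.

The sampler can reach this group only through uniform draws. By symmetry, $p_j:=\mathsf P_k(E_k)$ does not depend on $k$. At most $256$ of the events $E_k$ occur together, so Pinsker's and Jensen's inequalities give
$$p_j\le\frac{256}{q_j}+\Big(\frac1{2q_j}\sum_k\mathrm{KL}(\mathsf P_0\,\|\,\mathsf P_k)\Big)^{1/2}.$$

Fix a transcript, and let $w_{k,t}$ be the step size given to $k$ in this window before step $t$. Gradients are constant and projection is nonexpansive. Hence the iterates under $\mathsf P_0$ and $\mathsf P_k$ differ by at most $2\epsilon w_{k,t}$. The means of $\ell_t$ differ by at most
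$$2\epsilon\,\mathbf 1\{k_t=k\}+4\epsilon w_{k,t}.$$
Truncation ensures that $\sum_kw_{k,t}\le1024\epsilon$. Since $n\ge m$ and $m\epsilon^2\le1$, the chain rule yields
$$\sum_k\mathrm{KL}(\mathsf P_0\,\|\,\mathsf P_k)\le\frac{4\epsilon^2}{\sigma^2}\Big(\frac{32n}m+1+4n(1024\epsilon)^2\Big)\le\frac{CL\epsilon^2n}m.$$
As $q_j\ge K/(2m)$, we obtain $p_j\le C\sqrt{c_1}\le1/960$.

At most $S$ groups have a held member at the start, and at most $m/16+1$ groups reach a truncation limit. In a lucky window, more than $m/8-m/16-1-S\ge m/32$ of the remaining groups have their key served. By Markov's inequality, the window is lucky with conditional probability at most $1/30$.

The number $U$ of lucky windows in a fixed run of $r$ windows therefore satisfies
$$\mathbb E\,e^U\le\big(1+(e-1)/30\big)^r\le e^{r/13}.$$
Thus $\Pr[U>r/13+3L]\le T^{-3}$. A union bound over at most $T^2$ runs proves (a).

**(b) Bits.** Choose the keys $H$ uniformly and independently within their groups. Fix a step $t$. For each state $\omega$, let $\mathsf Q_\omega$ be the law of a window started at $(t,\omega)$ when all observations are independent $\mathcal N(\frac12,\sigma^2)$. This law does not depend on $H$ or on the model.

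A window serves at most $8m$ sources. For a fixed set of that size, the number of keys it contains is a sum of independent Bernoulli variables with total mean at most $8m/q$. For small $c_1$, Chernoff's bound gives
$$\mathbb E_H\,\mathsf Q_\omega(\text{lucky for }H)\le(64e/q)^{m/8}\le e^{-4m}.$$

Now condition on $H$ and on a history in which a window starts at step $t$ in state $\omega$. Let $\mathsf P$ be the true law of this window. All conditional means lie within $4\epsilon$ of $\frac12$, so
$$\mathbb E_{\mathsf Q_\omega}\big[(d\mathsf P/d\mathsf Q_\omega)^2\big]\le e^{16n\epsilon^2/\sigma^2}\le e^m.$$
By Cauchy–Schwarz,
$$\mathsf P(\text{lucky})\le\Big(e^m\sum_{\omega'}\mathsf Q_{\omega'}(\text{lucky for }H)\Big)^{1/2}.$$
The right side depends only on $H$. Its mean is at most $(e^m2^Be^{-4m})^{1/2}\le e^{-m}\le T^{-2}$. Summing over $t\le T$, some choice of $H$ has no lucky window with probability at least $1-1/T$. ∎

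### C.3 Proof of Corollary 5

If $\eta>\epsilon/4$, give every source the loss $\theta^2/\eta$ on $[-\eta/2,\eta/2]$, and start at $\eta/2$. The iterates alternate between the endpoints, so $R=\eta T/4$.

If $\eta\le\epsilon/4$, replace each mean in (1) by its Moreau envelope
$$\tilde\mu^k(\theta)=\min_{z\in\Theta}\Big\{\mu^k(z)+\frac{\|z-\theta\|^2}{2\eta}\Big\}.$$
This function is convex and differentiable on $\mathbb R^{m+1}$, and
$$\theta-\eta\nabla\tilde\mu^k(\theta)=\Pi_\Theta(\theta-\eta\nabla\mu^k).$$
Unprojected OGD therefore follows the projected dynamics of Proposition 3.

On $\Theta$, we have $\|\nabla\tilde\mu^k\|\le2$ and $\mu^k-\eta\le\tilde\mu^k\le\mu^k$. In particular, all means lie within $4\epsilon$ of $\frac12$. The envelopes of a key and a decoy from the same group differ by at most $2\epsilon$. These are the only properties of the means used in Proposition 4. Hence $a_t\ge\frac12$ for all $t$ with probability at least $1-2/T$. The excess loss is then at least $\epsilon/2-\eta\ge\epsilon/4$ before rescaling. ∎

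### C.4 Proof of Theorem 6

Let $d_t=\nu_t-F(\theta_t)$, so $d_1\ge0$. Each expected loss changes by at most $\eta$ per step. Thus $d_t$ increases by at least $\eta$ per step, apart from the drop of $\epsilon$ at the end of a sweep.

Suppose a sweep starts at step $t_0$ with $d_{t_0}<-4\epsilon$, and let $k$ be a worst source at that step. For $t-t_0\le\epsilon/\eta$, we have $\mu^k(\theta_t)-\nu_t\ge\epsilon$. During this period, Hoeffding's lemma makes $\exp(8\epsilon\sum(\nu_t-\ell_t))$ a supermartingale along the first visit to $k$. That visit therefore ends within the period with probability at most $T^{-8}$. The sweep misses $k$ with probability at most $T^{-3}$.

Outside these events, the sweep lasts more than $\epsilon/\eta$ steps, so the next sweep starts with $d\ge d_{t_0}$. A sweep that starts with $d\ge-4\epsilon$ is always followed by one that starts with $d\ge-5\epsilon$. By induction, with probability at least $1-2T^{-2}$, we have $d_t\ge-5\epsilon$ for all $t\le T+1$.

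On this event $\nu_{T+1}\ge-5\epsilon$, so at most $(1+2\eta T+5\epsilon)/\epsilon\le8\epsilon^{-2}$ sweeps are completed. Since $\nu_t\le3/\epsilon$, each visit contributes at most $(L+3)/\epsilon$ to $\sum_t(\nu_t-\ell_t)$. Hence
$$\sum_t\big(F(\theta_t)-\ell_t\big)\le5\epsilon T+O(KL^2\epsilon^{-3})=O(L^2\epsilon T).$$
This sum is always at most $T$, so $\mathbb E\sum_t(F(\theta_t)-\mu^{k_t}(\theta_t))=O(L^2\epsilon T)$. Adding the standard OGD bound
$$\mathbb E\sum_t\big(\mu^{k_t}(\theta_t)-\mu^{k_t}(\theta^\star)\big)\le\frac1{2\eta}+\frac{\eta T}2\le\epsilon T$$
completes the proof. ∎

### C.5 Proof of Proposition 8

We use two standard facts.

**Gradient flows** (Brezis, 1973, Chapter III). For each $\mu=\mu^k$, the gradient flow $\Phi_\tau$ of $\mu$ constrained to $\Theta$ is a nonexpansive semigroup with speed at most $1$. For $z\in\Theta$, it satisfies $\frac d{d\tau}\|\Phi_\tau x-z\|^2\le2(\mu(z)-\mu(\Phi_\tau x))$ almost everywhere. Integration gives
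$$\|\Phi_\tau x-z\|^2\le\|x-z\|^2-2\tau\big(\mu(x)-\mu(z)\big)+\tau^2.\tag{4}$$

**Exponential concentration** (Gromov and Milman, 1983; Bobkov and Ledoux, 1997). If $u$ has independent standard exponential coordinates and $g$ is $\lambda$-Lipschitz in the Euclidean norm, then, in every dimension,
$$\Pr\big[|g(u)-\mathbb Eg(u)|>r\big]\le Ce^{-cr/\lambda}.\tag{5}$$

Property 3 fails with probability at most $Ne^{-(AL)^2}+(2/e)^N$, by exponential tail bounds. The main step is the following lemma.

**Lemma 1 (Concentration at a Fixed Time).** *For each $s>0$ and $k\in[K]$, there is a deterministic number $\bar\mu^k(s)$ such that*
$$\Pr\big[|\mu^k(x(s))-\bar\mu^k(s)|>\epsilon/2,\ J(s)\le N\big]\le T^{-100}.$$

*Proof.* **Step 1: a deterministic schedule.** Take $M$ large, and let $\nu=\epsilon\ln(M/s)\ge1$. Cycle $M$ times through the sources. At each of the $KM$ ticks, draw a standard exponential $u$ and apply a burst of length
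$$\tau(x,u)=\alpha\Big(u+\frac{\mu(x)-\nu}\epsilon\Big)_+,$$
where $\mu$ is the mean loss of the current source. This length is positive with probability $(s/M)e^{\mu(x)/\epsilon}$. Given that it is positive, it is exponential with mean $\alpha$.

Firing rates are bounded. One cycle can therefore be coupled to a virtual time interval of length $s/M$ with failure probability $O(M^{-2})$, where the constant depends on $s,K,\epsilon$. As $M\to\infty$, the final state, together with the list of bursts, converges in total variation to that of the burst process. It suffices to bound the discrete system uniformly in $M$.

**Step 2: exact flows.** Define $z$ by the same rule, with the same exponentials and initial state, but with $\Phi_\tau$ in place of each burst. Compare one tick from $(z,u)$ and from $(z',u')$. Put $\Delta=\mu(z)-\mu(z')$ and $v=\epsilon(u-u')$. Then $\tau-\tau'=\kappa(\Delta+v)$ for some $\kappa\in[0,\alpha/\epsilon]\subset[0,1]$.

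Apply (4) to the excess part of the longer flow, and nonexpansiveness to the common part. This gives
$$\begin{aligned}\|\Phi_\tau z-\Phi_{\tau'}z'\|^2-\|z-z'\|^2&\le-2\kappa(\Delta+v)\Delta+\kappa^2(\Delta+v)^2\\&\le\kappa(v^2-\Delta^2)\ \le\ \alpha\epsilon(u-u')^2.\end{aligned}$$
Summing over ticks shows that the final state $z_{\rm end}$ is a $\sqrt{\alpha\epsilon}$-Lipschitz function of all the exponentials. Here $\sqrt{\alpha\epsilon}=\epsilon/(AL)$. By (5), $\mu^k(z_{\rm end})$ is within $\epsilon/4$ of its mean, except with probability $CT^{-cA}$. Take this mean as $\bar\mu^k(s)$.

**Step 3: stochastic gradients.** Condition on the exponentials. Suppose $x$ takes an OGD step of size $\eta_j$ with stochastic gradient $g_j$, and $z$ then flows for time $r_j\in[0,\eta_j]$ on the same source. Convexity and (4) bound the increase in $\|x-z\|^2$ by
$$-2(\eta_j-r_j)\big(\mu(x)-\mu(z)\big)+4\eta_j^2+\xi_j,\qquad\xi_j=2\eta_j\langle\nabla\mu(x)-g_j,\,x-z\rangle.\tag{6}$$

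At a tick, let $\tau$ and $\tau'$ be the lengths for $x$ and $z$. Align the two motions so that they finish together.

- If $\tau'\ge\tau$, first let $z$ flow alone for time $\tau'-\tau$. When positive, this time is at most $\mu(z)-\mu(x)$, so by (4) the distance does not increase. Afterwards $r_j=\eta_j$.
- If $\tau>\tau'$, then initially $\mu(x)-\mu(z)\ge\tau-\tau'$. A step with $r_j<\eta_j$ begins before $z$ has moved, and after $x$ has moved less than $\tau-\tau'$. So $\mu(x)\ge\mu(z)$ at that step.

The first term of (6) is thus never positive, and $\|x-z\|^2\le4\sum_j\eta_j^2+\sum_j\xi_j$ throughout.

Stop when $\|x-z\|$ first exceeds $\rho=\epsilon/4$. Until then, the $\xi_j$ are martingale differences with predictable bounds $|\xi_j|\le4\rho\eta_j$. If there are at most $N$ bursts and property 3 holds, then
$$\sum_j\eta_j^2\le V:=2\alpha N\eta=\frac{2\epsilon^2}{AL}\le\frac{\rho^2}8.$$
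Stopping then requires $\sum_j\xi_j\ge\rho^2/2$. By the maximal Azuma inequality, this has probability at most $\exp(-\rho^2/(128V))=T^{-A/4096}$. Otherwise $|\mu^k(x_{\rm end})-\mu^k(z_{\rm end})|\le\epsilon/4$. Taking $A$ large proves the lemma. ∎

Let $s_0=0<s_1<\cdots$ be the firing times. We can write $s_{i+1}-s_i=V_i/Z(x_i)$, where the $V_i$ are independent standard exponentials, independent of the chain $(x_i)$.

**Lemma 2 (Two Nearby Times).** *If $0<s\le s'\le(1+2\delta)s$, then*
$$\Pr\Big[\max_k|\mu^k(x(s'))-\mu^k(x(s))|>\epsilon,\ J(s')\le N\Big]\le T^{-48}.$$

*Proof.* Put $r=s'/s$. The event
$$\big\{|\mu^k(x(s'))-\bar\mu^k(s)|>\epsilon/2,\ J(s')\le N\big\}$$
is the event of Lemma 1 with $V_0,\dots,V_N$ replaced by $V_0/r,\dots,V_N/r$. The likelihood ratio of this replacement has second moment
$$\Big(\frac{r^2}{2r-1}\Big)^{N+1}\le(1+4\delta^2)^{N+1}\le e^8.$$
By Cauchy–Schwarz, the event has probability at most $e^4T^{-50}$. Combine this with Lemma 1 and sum over $k$. ∎

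**Properties 1 and 2.** Take a geometric grid of ratio $1+T^{-12}$ in $[T^{-8}e^{-1/\epsilon},T^3]$. It has at most $T^{13}$ points. Note that $N=O(\sqrt T L^3)$. Except with probability $O(T^{-5})$, all of the following hold:

- no pair of grid points exhibits the event of Lemma 2;
- property 3 holds;
- $T^{-6}\le V_i\le T$ for all $i\le N$.

In particular, $s_1\ge T^{-6}/Z(x_0)$, and the grid spans $[s_1/4,s_{N+1}]$.

We show by induction that $s_iZ(x_i)\le T^3$ for $i\le N$. The case $i=0$ is trivial. Suppose the bound holds for all indices below $i$. Then $s_{j+1}/s_j\ge1+T^{-9}$ for $1\le j<i$. Every time in $[s_1/2,s_i)$ is thus within a factor $1+T^{-12}$ of a grid point in the same holding interval. Since $(1+\delta)(1+T^{-12})^2\le1+2\delta$, property 1 holds for all $s'<s_i$.

It follows that for $s\in[s_i/(1+\delta),s_i)$,
$$Z(x(s))\ge Z(x_{i-1})/e\ge Z(x_i)/e^2,$$
where the last inequality uses property 3. This time interval is covered by at most $N$ holding intervals, each of length at most $e^2T/Z(x_i)$. Hence $s_iZ(x_i)\le2e^2NT/\delta\le T^3$, which closes the induction.

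The grid argument now gives property 1 for all $s'<s_{N+1}$. For $s\in[s_i,s_{i+1})$, we have $sZ(x_i)\le T^3+V_i\le T^4$, which gives property 2.

**Property 4.** Consider a burst of length $\tau$ on source $k$, from $x$ to $x^+$. During the burst, $\mu^k$ falls by at most the elapsed length. Summing the one-step OGD inequality gives
$$\mathbb E\|x^+-\theta^\star\|^2\le\|x-\theta^\star\|^2-2\tau\big(\mu^k(x)-F^\star\big)+\tau^2.$$
The firing source follows the softmax distribution, so $\mathbb E\mu^k(x)\ge F(x)-\epsilon\ln K$. Also $\mathbb E\tau=\alpha$ and $\mathbb E\tau^2=2\alpha^2$.

While $F(x)>F^\star+\epsilon(\ln K+2)$, each burst therefore reduces the expected squared distance by at least $2\alpha\epsilon$. From any state, this region is left within $\lceil1/(\alpha\epsilon)\rceil$ bursts with probability at least $\frac12$. Property 4 thus fails with probability at most $2^{-10L}\le T^{-6}$. ∎

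### C.6 Proof of Theorem 7

**Lemma 3 (Coin Accuracy).** *If $\mu^k(\theta)\le b_k$, the acceptance probability of Coin$(k)$ is within $T^{-10}$ of $e^{(\mu^k(\theta)-b_k)/\epsilon-1}$.*

*Proof.* Let $w=(\ell-b_k)/(n_0\epsilon)$. Since $0\le b_k\le3$, we have $|w|\le3/(n_0\epsilon)$. Thus $Y\ge0$, and $\mathbb EY=e^{n_0\mathbb Ew}=e^{(\mu^k-b_k)/\epsilon}$.

Take $r=\lceil20L\rceil$. For large $A$ we have $|rw|\le1$. Using $\mathbb Ew\le0$,
$$\mathbb EY^r\le\exp\big(n_0\mathbb E[e^{rw}-1]\big)\le\exp\big(9r^2/(n_0\epsilon^2)\big)\le e^{r/2}.$$
The clipping error is at most $\mathbb E(Y/e)^r\le T^{-10}$. ∎

Consider one stage at temperature $\epsilon$, starting with $F=F_0$. We run it to completion, ignoring the horizon.

**Simulation.** Except with probability $O(T^{-9})$, a scan draws every source and all its estimates have error at most $\epsilon$. Then $|\hat F-F|\le\epsilon$. Every source has $\mu^k\le b_k-\epsilon$, and every held source has $\mu^k\ge b_k-3\epsilon$.

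Construct the burst process from independent unit Poisson processes on $(0,\infty)^2$, one per source. Source $k$ fires at its point $(s,v)$ if $v\le e^{\mu^k(x(s-))/\epsilon}$. During $(s,(1+\delta)s]$, use the points with $v\le e^{1+b_k/\epsilon}$ as the proposals in line 2.

As long as $\mu^k\le b_k$ for all $k$, every firing is a proposal. By Lemma 3, each coin can be coupled to the corresponding firing decision with error probability $T^{-10}$. We use the same bursts in both processes.

Since $s_{\rm in}Z(x_0)\le eKT^{-8}<T^{-6}$, property 2 excludes firings before $s_{\rm in}$. Property 1 keeps $\mu^k\le b_k$ between scans. On the event of Proposition 8, the stage therefore follows the burst process unless a scan or a coin fails.

**Progress.** By property 2, throughout the stage,
$$F(x(s))\le\epsilon\ln Z(x(s))\le\hat F_0+12\epsilon L-\epsilon\ln(s/s_{\rm in}).\tag{7}$$
Together with property 3, this shows that all iterates, including those inside bursts, have $F\le F_0+O(\epsilon L)$.

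If the stage descends, it ends with $F\le F_0-\epsilon$. If it stalls, then $F\ge F_0-5\epsilon$ at every scan, so property 1 gives $F(x_i)\ge F_0-6\epsilon$ for all $i\le N$. Property 4 then implies $F_0\le F^\star+\epsilon(L+8)$. A stalled stage thus ends with $F-F^\star=O(\epsilon L)$.

**Cost.** By (7), the stage ends once $\ln(s/s_{\rm in})\ge12L+4$. It makes $O(L/\delta)=\tilde O(1/\epsilon)$ scans, each taking $\tilde O(K\epsilon^{-2})$ steps.

Held sources carry at least a fraction $(S-1)/K$ of the proposal probability, and they satisfy $\mu^k\ge b_k-4\epsilon$ between scans. Each proposal therefore fires with conditional probability at least $e^{-5}(S-1)/K$. Except with probability $e^{-\Omega(N)}$, the stage makes $O(NK/S)\le T^2$ proposals. Each coin uses at most $2n_0$ probes, except with probability $e^{-n_0/3}$.

The bursts take at most $2\alpha N/\eta+N=\tilde O(\epsilon^{-4})$ steps. Altogether, except with probability $O(T^{-4})$, the conclusions above hold and the stage takes
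$$\tilde O\big(K\epsilon^{-3}+(K/S)\epsilon^{-4}\big)\tag{8}$$
steps.

**Combining the stages.** Each temperature begins with $F-F^\star=O(\epsilon L)$, either because $\epsilon=1$ or because the preceding stage stalled. It therefore has $O(L)$ stages, during which $F-F^\star=O(\epsilon L)$. A union bound over the $O(L^2)$ stages gives total failure probability at most $1/T$.

If step $t$ occurs at temperature $\epsilon$, summing (8) over the stages so far gives $t=\tilde O(K\epsilon^{-3}+(K/S)\epsilon^{-4})$. Hence
$$\epsilon=\tilde O\big((K/t)^{1/3}+(K/(St))^{1/4}\big).$$
After the last temperature, the excess loss is $O(LT^{-1/4})$, which satisfies the same bound. Summing over $t$ gives the regret bound. ∎
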